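# How Long Proximal Alternating Adaptive Hard Thresholding Takes to Find Its Support: Upper and Lower Bounds without a Margin Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an injective degradation operator, the *proximal alternating adaptive hard thresholding* (PAAHT) method is known to fix its support after an unspecified number $k_0$ of iterations and to converge at the rate $\mathcal O(1/\sqrt k)$. The rate after $k_0$ is in fact linear, so the essential question is the size of $k_0$. We prove three bounds. Let $\kappa$ be a condition number and $N$ a normalized initial objective value. For any degradation operator, any tight frame and bounded nondecreasing proximal parameters, $k_0=\mathcal O(\kappa N(N\log(\kappa N)+\log\frac1\delta))$ for all but a fraction $\delta$ of the regularization parameters in an interval $[\Lambda,2\Lambda]$. For injective operators, a fixed proximal parameter, at most $N$ penalized coefficients and large $\kappa\le e^N$, the exact worst-case order is $\kappa N(N+\log\frac1\delta)$. Finally, for local frames, local well-conditioned operators and bounded $n$-pixel images under Gaussian noise, $k_0=\mathcal O(n\log^4n)$ with high probability for each fixed regularization parameter.

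*Keywords:* Wavelet tight frame, Image restoration, Hard thresholding, Support identification, Iteration complexity

## 1. Introduction

Denoising, deblurring and inpainting all ask for an image $\mathbf x\in\mathbb R^n$, given an observation $\mathbf y=\mathbf A\mathbf x+\omega$ with a known matrix $\mathbf A$ and noise $\omega$. A standard prior is that $\mathcal D\mathbf x$ is nearly sparse, where $\mathcal D\in\mathbb R^{m\times n}$ is a tight frame, i.e., $\mathcal D^*\mathcal D=\mathbf I$. He, Wang, Liu, Wang and Gao [10] exempt a detected index set $S$ from the penalty and, with $T=S^C$, minimize

$$\psi(\mathbf x,\mathbf a)=\lambda\|\mathbf a_T\|_0+\frac\mu2\|\mathcal D\mathbf x-\mathbf a\|^2+\frac12\|\mathbf y-\mathbf A\mathbf x\|^2. \tag{1}$$

Their PAAHT method uses proximal parameters $d_k\in[d_{\min},d_{\max}]\subset(0,\infty)$ and reads

$$\mathbf x^{k+1}=(\mathbf A^T\mathbf A+\mu\mathbf I)^{-1}(\mathbf A^T\mathbf y+\mu\mathcal D^*\mathbf a^k),\qquad \mathbf z^k=\frac{\mu\mathcal D\mathbf x^{k+1}+d_k\mathbf a^k}{\mu+d_k},\qquad \mathbf a^{k+1}=\mathcal H_{\theta_k}(\mathbf z^k). \tag{2}$$

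Here $\theta_k=\sqrt{2\lambda/(\mu+d_k)}$, and $\mathcal H_\theta$ sets to zero the entries with $i\in T$ and $|z_i|<\theta$.

Theorem 3.1 of [10] states that if $\mathbf A^T\mathbf A\succ0$, then the support is constant from some index $k_0$ on and the error is $\mathcal O(1/\sqrt k)$ as $k\to\infty$. Known arguments remove the injectivity assumption and make the rate linear. Such a rate, however, says nothing before iteration $k_0$. The existing bound on $k_0$ for hard thresholding [14] requires strong convexity and involves a margin that can be arbitrarily small.

This paper bounds $k_0$ without a margin. Its contributions are the following.

- For arbitrary $\mathbf A$ and nondecreasing $d_k$, Theorem 3.1 bounds $k_0$ for most values of $\lambda$. The bound is nearly quadratic in the normalized initial objective value, nearly linear in a condition number, and otherwise independent of the dimensions.
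- Theorem 3.2 shows that quadratic growth cannot be avoided, even when $\mathbf A^T\mathbf A\succ0$. A single problem can be this slow for *every* $\lambda\in[\Lambda,2\Lambda]$. In the range stated in the abstract, the two bounds match up to a constant factor.
- Theorem 4.1 gives a nearly linear bound for local, well-conditioned problems with Gaussian noise. It covers the B-spline framelet denoising of [10] and allows the detected support to depend on the noise.

Section 2 reviews earlier work. Section 3 proves the general upper and lower bounds, Section 4 treats local problems, and Section 5 concludes.

## 2. Related work

We recall the closest results and the origins of the ideas used below. Table 1 collects the notation.

| Notation | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $\mathbb R^J$, $\mathbf P_J$ | Vectors supported in $J$, and the projection onto them |
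| $J_k$ | $S\cup\{i\in T:a^k_i\ne0\}$ for $k\ge1$; by convention $J_0=S$ |
| $k_0$ | Least $k\ge1$ such that $J_j=J_k$ for all $j\ge k$ |
| $\alpha_k$, $\underline\alpha$ | $\mu/(\mu+d_k)$ and $\mu/(\mu+d_{\max})$ |
| $\tau$ | $\sqrt{2\lambda/\mu}$, so that $\theta_k=\tau\sqrt{\alpha_k}$ |

Table 1: Notation. When $d_k\equiv d$ we write $\alpha$ and $\theta$.

### 2.1. $\ell_2$-relaxed $\ell_0$ models

The untruncated model is due to Portilla [17]. It also occurs as the subproblem of the penalty decomposition method in [21]. Yang, Shen and Liu [20] added a proximal term and proved an asymptotic $\mathcal O(1/\sqrt k)$ rate, which [10] carries over to (1).

### 2.2. Iterative hard thresholding

Eliminating $\mathbf x$ turns (2) into iterative hard thresholding [3]. Asymptotic linear rates for bounded sequences follow from the Kurdyka–Łojasiewicz theory [2, 11].

The closest work is that of Lu [14]. His Theorem 3.3 gives convergence to a local minimizer for convex losses. For strongly convex losses, his Theorem 3.4 bounds the number of support changes and the time between them. The latter bound involves the smallest gap, over all supports, between the threshold and the limiting value of a tested entry. Part (i) of our Theorem 3.1 is essentially known from these works, and the injective case of part (ii) combines Lu's argument with a union bound. To our knowledge, the bound for arbitrary $\mathbf A$ and Theorems 3.2 and 4.1 are new.

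### 2.3. Identification times and smoothed analysis

Explicit identification times for convex problems appear in [6, 13, 16]. Excluding a small set of parameters is in the spirit of smoothed analysis [18]; see also [5, 12]. Counting the executions of an algorithm as one parameter varies is a device from algorithm selection [9].

Section 4 adapts three further ideas: conjugation by exponential weights [4], weighted Lyapunov functions for majority dynamics [8, 15, 19], and the rank argument for smoothed local search [1, 7].

## 3. Convergence analysis

### 3.1. Reduced form of the iteration

Put

$$\mathcal G(\mathbf a)=\min_{\mathbf x}\Big\{\frac1{2\mu}\|\mathbf A\mathbf x-\mathbf y\|^2+\frac12\|\mathcal D\mathbf x-\mathbf a\|^2\Big\},\qquad \mathcal F(\mathbf a)=\mathcal G(\mathbf a)+\frac{\tau^2}2\|\mathbf a_T\|_0 .$$

Then $\mu\mathcal F=\min_{\mathbf x}\psi$. The function $\mathcal G$ is a nonnegative quadratic with $\nabla\mathcal G(\mathbf a)=\mathbf Q\mathbf a-\mathbf f$, where

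$$\mathbf Q=\mathbf I-\mu\mathcal D(\mathbf A^T\mathbf A+\mu\mathbf I)^{-1}\mathcal D^*,\qquad \mathbf f=\mathcal D(\mathbf A^T\mathbf A+\mu\mathbf I)^{-1}\mathbf A^T\mathbf y,\qquad 0\preceq\mathbf Q\preceq\mathbf I .$$

Since $\nabla\mathcal G(\mathbf a^k)=\mathbf a^k-\mathcal D\mathbf x^{k+1}$, we have

$$\mathbf z^k=\mathbf a^k-\alpha_k\nabla\mathcal G(\mathbf a^k). \tag{3}$$

Let $\gamma$ be the smallest positive eigenvalue of any principal submatrix $\mathbf Q_{JJ}$ with $J\supseteq S$, and let $\gamma=1$ if there is none. Given $\Lambda>0$, let $\kappa$ be a number and $N\ge2$ an integer with

$$\kappa\ge\frac1{\underline\alpha\gamma},\qquad N\ge\frac{2(\mu+d_{\max})}{d_{\min}}\Big(\|\mathbf a^0_T\|_0+\frac{\mu\,\mathcal G(\mathbf a^0)}\Lambda\Big). \tag{4}$$

If $\mathbf A^T\mathbf A\succeq\sigma^2\mathbf I$, then $\gamma\ge\sigma^2/(\mu+\sigma^2)$. For example, denoising with the choice $d_k=2\mu$ of [10] admits $\kappa=3(1+\mu)$. For singular $\mathbf A$, the smallest admissible $\kappa$ is finite but may be large. The initialization $\mathbf a^0=\mathcal D\mathbf x^{\rm ref}$ of [10] gives $\mu\mathcal G(\mathbf a^0)\le\frac12\|\mathbf y-\mathbf A\mathbf x^{\rm ref}\|^2$.

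### 3.2. Upper bound

**Theorem 3.1.** *Fix any $\mathbf A$, $\mathbf y$, $T$, $\mathbf a^0$, $\mu>0$, a tight frame $\mathcal D$ and a sequence $d_k\in[d_{\min},d_{\max}]$. Let $\kappa$ and $N$ satisfy (4).*

*(i) For every $\lambda\ge\Lambda$, the index $k_0$ is finite, the full support of $\mathbf a^k$ is eventually constant, and the iterates converge to a local minimizer $(\mathbf x^*,\mathbf a^*)$ of (1). For $k\ge k_0$,*

$$\|\mathbf x^{k+1}-\mathbf x^*\|\le\|\mathbf a^k-\mathbf a^*\|\le\sqrt{\kappa N\lambda/\mu}\,(1-1/\kappa)^{k-k_0}.$$

*(ii) Let $(d_k)$ be nondecreasing, for instance constant, and let $0<\delta<1$. For all $\lambda\in[\Lambda,2\Lambda]$ outside a set of measure at most $\delta\Lambda$,*

$$k_0\le C\kappa N\big(H+\log(1/\delta)\big),\qquad H=N\log(\kappa N), \tag{5}$$

*where $C$ is an absolute constant. If $\mathbf A^T\mathbf A\succ0$, the same holds with $H=|T|+\log(\kappa N)$.*

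**Proof:** *Step 1: descent.* Write $\Delta^k=\mathbf a^{k+1}-\mathbf a^k$. Thresholding solves a scalar proximal problem in each entry. Comparing its solution with $a_i^k$ gives

$$\frac{\tau^2}2 1_{i\in T}\big(1_{a_i^{k+1}\ne0}-1_{a_i^k\ne0}\big)+\nabla_i\mathcal G(\mathbf a^k)\Delta_i^k+\frac{(\Delta_i^k)^2}{2\alpha_k}\le0. \tag{6}$$

Summing over $i$ and using $\mathbf Q\preceq\mathbf I$, we get $\mathcal F(\mathbf a^{k+1})\le\mathcal F(\mathbf a^k)-\frac{d_k}{2\mu}\|\Delta^k\|^2$.

For $k\ge1$, each $i\in J_k\triangle J_{k+1}$ has $(\Delta_i^k)^2\ge\underline\alpha\tau^2$. By (4) there are at most $N/2$ such pairs $(k,i)$. Also $|J_1\cap T|\le\mu\mathcal F(\mathbf a^0)/\lambda\le N/2$. Hence

$$\sum_{k\ge0}|J_k\triangle J_{k+1}|\le N,\qquad \mathcal G(\mathbf a^k)\le\frac{N\lambda}{2\mu}. \tag{7}$$

*Step 2: iterations with a fixed support.* For $k\ge1$, let $\bar{\mathbf a}^k$ be the minimizer of $\mathcal G$ on $\mathbb R^{J_k}$ nearest to $\mathbf a^k$. The difference $\mathbf a^k-\bar{\mathbf a}^k$ lies in the range of $\mathbf Q_{J_kJ_k}$, so its squared norm is at most $2\mathcal G(\mathbf a^k)/\gamma$. If $J_{k+1}=J_k=J$, then by (3) the step multiplies this difference by $\mathbf I-\alpha_k\mathbf Q_{JJ}$, and $\bar{\mathbf a}^{k+1}=\bar{\mathbf a}^k$. With $e_k=\|\mathbf a^k-\bar{\mathbf a}^k\|/\sqrt{\underline\alpha}$, it follows that

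$$e_k\le\sqrt{\kappa N\lambda/\mu},\qquad e_{k+1}\le(1-1/\kappa)e_k\quad\text{if }J_{k+1}=J_k. \tag{8}$$

By (7), $k_0$ is finite. The rate in (i) follows from (8) and $\|\mu(\mathbf A^T\mathbf A+\mu\mathbf I)^{-1}\mathcal D^*\|\le1$.

The limit minimizes $\mathcal G$ on $\mathbb R^{J_{k_0}}$ and has no zero entry in $J_{k_0}\cap T$. Nearby points outside this subspace pay an additional penalty of at least $\tau^2/2$. Thus $\mathbf a^*$ locally minimizes $\mathcal F$, and $(\mathbf x^*,\mathbf a^*)$ locally minimizes $\psi$.

For $k\ge k_0$, each entry of $\mathbf a^k$ is a linear combination of the positive sequences $\prod_{k_0\le j<k}(1-\alpha_j\nu)$, for finitely many $\nu\in[0,1]$. The smallest $\nu$ with a nonzero coefficient dominates. So each entry is eventually always zero or always nonzero, which completes (i).

*Step 3: a criterion for the final support.* Now let $\alpha_k$ be nonincreasing. Define

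$$u_k=\min_{i\in J_k\cap T}\frac{|\bar a_i^k|}{\sqrt{\alpha_k}},\qquad l_k=\max_{i\notin J_k}\sqrt{\alpha_k}\,|\nabla_i\mathcal G(\bar{\mathbf a}^k)|,$$

with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. By (3), $\mathbf z^k$ is within $\sqrt{\alpha_k}\,e_k$ of $\bar{\mathbf a}^k-\alpha_k\nabla\mathcal G(\bar{\mathbf a}^k)$. Therefore

$$l_k+e_k<\tau<u_k-e_k\quad\Longrightarrow\quad J_{k+1}=J_k\quad\Longrightarrow\quad l_k-e_k\le\tau\le u_k+e_k .$$

Suppose that $J_{k+1}=J_k$ and that $\tau$ is farther than $e_k$ from both $u_k$ and $l_k$. Then the leftmost condition holds. While the support stays fixed, $u_k$ does not decrease, and $l_k$ and $e_k$ do not increase. The condition thus persists, and $k_0\le k$.

*Step 4: counting trajectories.* Fix an integer $t\ge1$ and put $\bar k=(N+1)(t+1)$. By (7), some $k$ with $t<k\le\bar k$ has $J_{k-t}=\dots=J_{k+1}$. By (8) and Step 3, $k_0\le\bar k$ unless $\tau$ is within $\sqrt{2\kappa N\Lambda/\mu}\,e^{-t/\kappa}$ of $u_k$ or $l_k$.

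Let $Y$ be the number of distinct pairs $(u_k,l_k)$ that occur for $k\le\bar k$ and $\lambda\in[\Lambda,2\Lambda]$. Since $d\lambda/d\tau\le2\sqrt{\mu\Lambda}$, the set where $k_0>\bar k$ has measure at most

$$12\Lambda\sqrt{\kappa N}\,e^{-t/\kappa}\,Y. \tag{9}$$

The map (3) does not involve $\lambda$, and the sets $\{i\in T:|z_i^k|\ge\theta\}$ are nested in $\theta$. By induction, the cardinalities $|J_1|,\dots,|J_k|$ therefore determine $\mathbf a^k$. By (7), their increments form a vector in $\mathbb Z^{\bar k}$ of $\ell_1$ norm at most $N$. Hence $Y\le\bar k(2\bar k+1)^N$. If $\mathbf A^T\mathbf A\succ0$, then $J_k$ alone determines $\bar{\mathbf a}^k$, so also $Y\le\bar k2^{|T|}$.

Take $t=\lceil\kappa x\rceil$ with $x\ge1$, so that $2\bar k+1\le10\kappa Nx$. We have $x^{N+1}\le(2N+2)^{N+1}e^{x/2}$ and $x\le2e^{x/2}$. In both cases, (9) is thus at most $\delta\Lambda$ for $x=C(H+\log(1/\delta))$. This proves (5). $\square$

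Some restriction on $(d_k)$ is needed in (ii). With one penalized coefficient and $a^0=0$, the iterate stays zero until $\sqrt{\alpha_k}|f|\ge\tau$. An arbitrarily late decrease of $d_k$ then changes the support for a whole interval of $\lambda$.

### 3.3. Lower bound

The union bound above may look wasteful, since one trajectory visits few of the supports that are counted. We show that its order is correct. The iteration can act like a successive-approximation converter. It learns the threshold digit by digit, stores the digits in its support, and uses them to make each support change slower than the previous one.

**Theorem 3.2.** *Fix $\mu,d,\Lambda>0$ and let $d_k\equiv d$. There are $c,C>0$, depending only on $d/\mu$, with the following property. For every $\kappa\ge C$, integer $N\ge C$ and $0<\delta\le1$, there is a problem satisfying (4), with $\mathcal D=\mathbf I$, $\mathbf A^T\mathbf A\succ0$ and $|T|\le N$, such that*

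$$k_0\ge c\kappa N\big(N+\log(1/\delta)\big) \tag{10}$$

*for every $\lambda$ in a subinterval of $[\Lambda,2\Lambda]$ of length at least $\delta\Lambda$. For these $\lambda$, moreover, $\|\mathbf a^k-\mathbf a^*\|\ge\theta$ whenever $k\ge1$ is smaller than the right-hand side of (10).*

**Proof:** In Steps 1–5, $C$ and the constants in $\mathcal O(\cdot)$ are absolute. The number $s>0$ is a small absolute constant chosen after them. The other parameters are an integer $L\ge1$ and numbers $0<h\le s$ and $0<\rho\le s^6$.

*Step 1: reduction.* Let $E$ be a quadratic with minimum $0$ at $\mathbf a^0$ and with $\frac s2\mathbf I\preceq\nabla^2E\preceq2\mathbf I$. If $2h<\alpha$, put

$$\mathbf Q=\frac h\alpha\nabla^2E,\qquad \mathcal D=\mathbf I,\qquad \mathbf A=\big(\mu\mathbf Q(\mathbf I-\mathbf Q)^{-1}\big)^{1/2},\qquad \mathbf y=\mathbf A\mathbf a^0. \tag{11}$$

Then $\mathcal G=(h/\alpha)E$ and $\alpha\gamma\ge hs/2$, and PAAHT becomes $\mathbf a^{k+1}=\mathcal H_\theta(\mathbf a^k-h\nabla E(\mathbf a^k))$. We construct an $E$ for which this iteration is slow for all $\theta\in[1,1+\rho]$.

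*Step 2: construction.* Let $\varepsilon=10^{-3}$ and

$$\mathbf W=\begin{pmatrix}0&-3&2&-2\\-3&0&4&0\\2&4&0&2\\-2&0&2&0\end{pmatrix},\qquad \mathbf K=\mathbf I-\varepsilon\mathbf W,\qquad \mathbf c=(1,1,1+\varepsilon,1+\varepsilon)^T .$$

The absolute row sums of $\mathbf W$ are at most $8$. Define $\mathbf g,\mathbf b\in\mathbb R^4$ by

$$g_1=g_2=1,\quad(\mathbf K\mathbf g)_1=(\mathbf K\mathbf g)_4=0;\qquad b_1=b_2=0,\quad(\mathbf K\mathbf b)_1=-1,\quad(\mathbf K\mathbf b)_4=1 .$$

Both systems for the last two entries have determinant $4\varepsilon^2-2\varepsilon\ne0$. One finds $g_3=(\varepsilon^{-1}+3-4\varepsilon)/(2-4\varepsilon)$ and $\varepsilon\mathbf W\mathbf g\approx(1,\,2.007,\,0.008,\,1.003)^T$. With the Neumann series for $\mathbf K^{-1}$, this gives

$$\Gamma:=\mathbf g^T\mathbf K\mathbf c>2,\qquad \Gamma':=(\mathbf K^{-1}\mathbf g)_2-(\mathbf K^{-1}\mathbf g)_1\in[0.9,1.1].$$

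For $0\le j\le L$, set

$$n_j=\lceil L(7/8)^j\rceil,\qquad \nu=\sum_jn_j\le10L,\qquad \pi_j=n_j/\nu,\qquad \rho_j=\rho(3/4)^j .$$

The $\pi_j$ are nonincreasing, and $\sqrt{\rho_j}\le s^3(7/8)^j\le s^2\pi_j$. In particular, $w_j:=\rho_j/(2s\pi_j)\le s$. Define recursively

$$\eta_j=1+s\sum_{l<j}\pi_l\big(\mathbf g_l^T\mathbf K\mathbf g_l-w_l^2\big),\qquad \Phi_j=s\sum_{l<j}\pi_l\,\mathbf g_l^T\mathbf K\mathbf c_l,$$

$$\mathbf g_j=\eta_j\mathbf g+w_j\mathbf b,\qquad \mathbf c_j=\mathbf c+(\Phi_j-2\rho_j)\mathbf g+2s\Gamma'\rho_j\mathbf e_1,$$

where $\mathbf e_i$ denotes a standard basis vector. Since $\sum\pi_l=1$, induction shows that $\eta_j-1$, $\Phi_j$, $\mathbf g_j-\mathbf g$ and $\mathbf c_j-\mathbf c$ are $\mathcal O(s)$, uniformly in $j$ and $L$.

The vector $\mathbf a$ consists of one unpenalized entry $V$ and, for each $l$, of $n_l$ penalized blocks $\mathbf u_{l,1},\dots,\mathbf u_{l,n_l}\in\mathbb R^4$. With $v=sV/\sqrt\nu$, let

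$$E=\frac s2V^2+\frac12\sum_{l=0}^L\sum_{r=1}^{n_l}(\mathbf u_{l,r}-\mathbf c_l-v\mathbf g_l)^T\mathbf K(\mathbf u_{l,r}-\mathbf c_l-v\mathbf g_l).$$

The map $(V,\mathbf u_{l,r})\mapsto(V,\mathbf u_{l,r}-v\mathbf g_l)$ differs from the identity by $\mathcal O(s)$ in norm. Hence the Hessian bounds of Step 1 hold.

The iteration starts at $v=0$, $\mathbf u_{l,r}=\mathbf c_l$. The copies of a block remain equal, so we drop $r$. Marking the next iterate by $+$, we have

$$\mathbf u_l^+=\mathcal H_\theta(\mathbf z_l),\qquad \mathbf z_l=\mathbf u_l-h\mathbf K(\mathbf u_l-\mathbf c_l-v\mathbf g_l),$$

$$v^+=v-hs\Big[v-s\sum_l\pi_l\,\mathbf g_l^T\mathbf K(\mathbf u_l-\mathbf c_l-v\mathbf g_l)\Big]. \tag{12}$$

*Step 3: a single block.* We claim that at all times $v=\mathcal O(s)$ and every nonzero block entry is within $10\varepsilon$ of $1$. Assume this at the current time. The sum in (12) is then bounded by an absolute constant, so the bound on $v$ persists.

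Let $Z$ be the set of zero entries of a block, and put $t_i(Z)=1_{i\ge3}-\sum_{i'\in Z}W_{ii'}$. Each entry of $\mathbf u_l-\mathbf c_l-v\mathbf g_l$ is within $12\varepsilon$ of $-1_{i\in Z}$. Therefore

$$z_{l,i}=(1-h)u_{l,i}+h\big(1+\varepsilon t_i(Z)+r_i\big),\qquad |r_i|\le96\varepsilon^2+\mathcal O(s)\le\varepsilon/4 .$$

Since $|t_i|\le9$, the claim persists. The same formula, with $|\theta-1|\le\varepsilon/4$, shows three things.

- A zero entry stays zero.
- An entry $u_{l,i}\ge\theta$ with $t_i\ge1$ survives the step.
- While $t_i\le-1$, a nonzero entry loses at least $h\varepsilon/2$ per step, so it vanishes within $22/h$ steps.

| $Z$ | $\emptyset$ | $\{1\}$ | $\{1,3\}$ | $\{1,2\}$ | $\{1,2,3\}$ | $\{2\}$ | $\{2,3\}$ | $\{2,3,4\}$ |
|---|---|---|---|---|---|---|---|---|
| $t_1$ | 0 | | | | | 3 | 1 | 3 |
| $t_2$ | 0 | 3 | −1 | | | | | |
| $t_3$ | 1 | −1 | | −5 | | −3 | | |
| $t_4$ | 1 | 3 | 1 | 3 | 1 | 1 | −1 | |

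Table 2: The values $t_i(Z)$ for $i\notin Z$.

Call a block *intact* if $Z=\emptyset$. We say that block $l$ *fires* at the first time $p_l$ at which it is not intact. By Table 2, at that time it loses entry 1, entry 2, or both. Within $44/h$ further steps it reaches a final state with a single nonzero entry $i_l$.

If entry 1 vanishes at time $p_l$, then $i_l=4$, and we set $\sigma_l=1$. Otherwise $i_l=1$, and we set $\sigma_l=-1$. In both cases $(\mathbf K\mathbf g_l)_{i_l}=\sigma_lw_l$.

*Step 4: equilibria.* Let $\zeta_l$ be $\mathbf u_l$ minus its rest position. The rest position is $\mathbf c_l+v\mathbf g_l$ for an intact block, and $(\mathbf K(\mathbf c_l+v\mathbf g_l))_{i_l}\mathbf e_{i_l}$ for a block that has fired.

Suppose that exactly the blocks $l<j$ have fired, and put

$$\vartheta_j=\frac12\sum_{l<j}\sigma_l\rho_l(\mathbf K\mathbf c_l)_{i_l},\qquad \bar v_j=\frac{\vartheta_j-\Phi_j}{\eta_j},\qquad X_j=\theta-1-\vartheta_j .$$

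Thus $1+\vartheta_j$ is the stored estimate of $\theta$, and $X_j$ is its error. At its rest position, a fired block has

$$-\mathbf g_l^T\mathbf K(\mathbf u_l-\mathbf c_l-v\mathbf g_l)=\mathbf g_l^T\mathbf K\mathbf c_l+(\mathbf g_l^T\mathbf K\mathbf g_l-w_l^2)v-\sigma_lw_l(\mathbf K\mathbf c_l)_{i_l}.$$

The coefficient of $v$ does not depend on $\sigma_l$. With $\xi=v-\bar v_j$, equation (12) therefore becomes exactly

$$\xi^+-\xi=-hs\Big[\eta_j\xi-s\sum_l\pi_l\,\mathbf g_l^T\mathbf K\zeta_l\Big]. \tag{13}$$

The definitions also give

$$\bar v_{j-1}-\bar v_j=s\pi_{j-1}(\Gamma+\mathcal O(s)). \tag{14}$$

For $l\ge j$ and $i\in\{1,2\}$, they give

$$u_{l,i}=\theta-X_j-2\rho_l+\eta_j\xi+2s\Gamma'\rho_l1_{i=1}+\zeta_{l,i}+s\sum_{j\le l'<l}\pi_{l'}(\Gamma+\mathcal O(s)). \tag{15}$$

*Step 5: induction over the blocks.* We prove the following for $0\le j\le L$. The time $p_j$ is finite. At that time the blocks $l<j$ are in their final states, the blocks $l>j$ are intact, and

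$$|v-\bar v_j|\le4\rho_j,\qquad \|\zeta_l\|\le\rho_j\ \ (l\ne j),\qquad |X_j|\le\rho_j,\qquad \sigma_jX_j\ge-\rho_j/8. \tag{16}$$

For $j=0$, note that $\nabla E(\mathbf a^0)=0$. By (15), the first step removes entries 1 and 2 of block 0 and changes nothing else. Thus $p_0=1$, $\sigma_0=1$ and $X_0\in[0,\rho]$, as required.

Assume the statement for $j-1$. Since $(\mathbf K\mathbf c_{j-1})_i\in[0.9,1.1]$, we get $\sigma_{j-1}X_j\in[-0.675\rho_{j-1},\,0.55\rho_{j-1}]$. Hence $|X_j|\le\rho_j$.

Consider the times $k\ge p_{j-1}$ at which all blocks $l\ge j$ are still intact, and write $t=h(k-p_{j-1})$. By (14) and (16), the initial value of $\xi$ is

$$\xi_{\rm in}=s\pi_{j-1}(\Gamma+\mathcal O(s))\ge s\pi_{j-1}.$$

We first show that at each of these times

$$\xi^+-\xi=-hs\,\xi\,\big(1+\mathcal O(s+e^{-t/4})\big). \tag{17}$$

Assume that the weaker bound $|\xi^+-\xi|\le h\sqrt s\,\xi$ held at all earlier such times. Then $\xi>0$, and its value $r$ steps earlier was at most $(1-h/8)^{-r}\xi$.

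A block that stays intact or is in its final state satisfies

$$\|\zeta_l^+\|\le(1-h/2)\|\zeta_l\|+C|\xi^+-\xi|.$$

Block $j-1$ is in its final state once $t\ge44$, and $\|\zeta_{j-1}\|\le C$ always. Summing the recursion yields

$$\|\zeta_{j-1}\|\le C\sqrt s\,\xi+Ce^{-t/2},\qquad \|\zeta_l\|\le C\sqrt s\,\xi+\rho_{j-1}e^{-t/2}\quad(l\ne j-1). \tag{18}$$

Now $\rho_{j-1}\le\pi_{j-1}$ and $s\pi_{j-1}\le\xi_{\rm in}\le e^{t/4}\xi$. Hence $s\sum_l\pi_l\|\zeta_l\|\le C(s+e^{-t/4})\xi$, and (13) gives (17). For small $s$, (17) implies the weaker bound at the current time, which closes the argument.

Next, for a block that stays intact, $\chi=\zeta_l-s\xi\mathbf K^{-1}\mathbf g$ satisfies

$$\chi^+=(\mathbf I-h\mathbf K)\chi-hs\xi\mathbf g-(\xi^+-\xi)(\mathbf g_l+s\mathbf K^{-1}\mathbf g)=(\mathbf I-h\mathbf K)\chi+hs\xi\,\mathcal O(s+e^{-t/4}).$$

Initially $\|\chi\|\le Cs\xi_{\rm in}$. Summing with $(1-h/2)/(1-h/8)\le e^{-3h/8}$, we obtain for $l\ge j$

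$$\zeta_l=s\xi\big(\mathbf K^{-1}\mathbf g+\mathcal O(s+e^{-t/4})\big),\qquad \mathbf z_l-\mathbf u_l=-h\mathbf K\zeta_l=\mathcal O(s^2\xi). \tag{19}$$

For $l>j$ and $i=1,2$, equations (15) and (19) give $z_{l,i}\ge\theta-3\rho_j+s\pi_j>\theta$. So no later block fires before block $j$ or together with it.

For $l=j$ and $i=1,2$, both $u_{j,i}$ and $z_{j,i}$ equal

$$\theta-(X_j+2\rho_j)+\xi+\mathcal O(s\xi+s\rho_j).$$

Since $X_j+2\rho_j\ge\rho_j$, and $\xi\to0$ under (17), block $j$ fires eventually. At time $p_j-1$, both $u_{j,1}$ and $u_{j,2}$ are at least $\theta$, and one of $z_{j,1},z_{j,2}$ is smaller than $\theta$. At that time, therefore,

$$\xi=X_j+2\rho_j+\mathcal O(s\rho_j). \tag{20}$$

Thus $\xi_{\rm in}/\xi\ge s\pi_j/(4\rho_j)\ge e\rho_j^{-1/2}$. On the other hand, (17) gives $\log(\xi_{\rm in}/\xi)\le2st+1$. It follows that

$$h(p_j-p_{j-1})\ge t\ge\frac1{4s}\log\frac1{\rho_j}. \tag{21}$$

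In particular, $t\ge44$ and $e^{-t/4}\le s\rho_j$. The bounds (18) extend to time $p_j$ for $l\ne j$. Together with (17) and (20), they give the first two inequalities of (16).

Finally, (15), (19) and (20) show that at time $p_j-1$,

$$u_{j,1}-u_{j,2}=s\Gamma'(2\rho_j-\xi)+\mathcal O(s^2\rho_j)=-s\Gamma'X_j+\mathcal O(s^2\rho_j).$$

If $\sigma_j=1$, then $z_{j,1}<\theta\le u_{j,2}$, so $X_j\ge-Cs\rho_j$. If $\sigma_j=-1$, then $z_{j,2}<\theta\le u_{j,1}$, so $X_j\le Cs\rho_j$. This completes the induction.

*Step 6: choice of parameters.* Take $h=2/(s\kappa)$, which satisfies $h\le s$ and $2h<\alpha$ for large $\kappa$. The first condition of (4) then holds. Take $\rho=\min\{\delta,s^6\}$. Summing (21) gives

$$k_0\ge p_L\ge\frac\kappa8\Big(L\log\frac1\delta+\frac{L^2}2\log\frac43\Big).$$

For $1\le k<p_L$, block $L$ has an entry of size at least $\theta$ that is zero in the limit.

Replacing $E(\mathbf a)$ by $\beta^2E(\mathbf a/\beta)$ preserves the Hessian and moves the interval of slow thresholds to $[\beta,\beta(1+\rho)]$. Let $\beta_0=\sqrt{2\Lambda/(\mu+d)}$.

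If $\delta\le s^6$, the choice $\beta=\beta_0$ covers $\lambda\in[\Lambda,(1+\delta)^2\Lambda]$. Otherwise, take the direct sum of the copies with $\beta=\beta_0(1+\rho)^i$, $0\le i<\lceil s^{-6}\rceil$. The copies evolve independently, and their intervals cover all of $[\Lambda,2\Lambda]$.

In both cases $|T|\le40L\lceil s^{-6}\rceil$ and $\mathcal G(\mathbf a^0)=0$. So (4) and $|T|\le N$ hold for $L=\lfloor c'N\rfloor$, with $c'>0$ depending only on $d/\mu$. This proves (10). $\square$

For injective problems with $|T|\le N$ and $C\le\kappa\le e^N$, the bounds (5) and (10) have the same order. Integrating (5) over $\delta$, and taking $\delta=1$ in (10), shows also that the worst-case average of $k_0$ over $[\Lambda,2\Lambda]$ is $\Theta(\kappa N^2)$ in this class.

## 4. Local frames and noisy observations

### 4.1. Setting

In the construction above, all blocks interact through one entry, and the data are tuned exactly. Framelet restoration has local operators and noisy data.

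Let the $n\ge2$ pixels form a two-dimensional grid, periodic or not, with graph distance $\operatorname{dist}$. We assume the following for some $R\ge1$.

- **(A1)** Each coefficient is attached to a pixel, with at most $R$ coefficients per pixel. The $(i,l)$ entries of $\mathcal D$ and $\mathbf A^T\mathbf A$ have modulus at most $Re^{-\operatorname{dist}(i,l)/R}$.
- **(A2)** $\mathbf A\in\mathbb R^{n\times n}$ satisfies $\mathbf A^T\mathbf A\succeq R^{-1}\mathbf I$, and every row of the tight frame $\mathcal D$ has norm at least $1/R$.
- **(A3)** $\mathbf y=\mathbf A\mathbf x^\natural+\omega$, where $\mathbf x^\natural$ is fixed, $\|\mathbf x^\natural\|_\infty\le R$, $\omega\sim\mathcal N(0,\sigma_w^2\mathbf I)$ and $1/n\le\sigma_w\le R$.

For example, denoising with the one-level periodic linear B-spline framelet satisfies (A1) and (A2) with $R=9$.

### 4.2. A nearly linear bound

**Theorem 4.1.** *Assume (A1)–(A3), let $d_k\equiv d$, and fix any $\lambda>0$. With probability at least $1-1/n$,*

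$$k_0\le Cn\log^4n$$

*holds simultaneously for all $T$ and all $\mathbf a^0$ with $\|\mathbf a^0\|_\infty\le R$. The constant $C$ depends only on $R,\mu,d,\lambda$.*

**Proof:** All constants depend only on $R,\mu,d,\lambda$. Write $\mathbf B=\mathbf I-\alpha\mathbf Q$, so that $\mathbf z^k=\mathbf B\mathbf a^k+\alpha\mathbf f$. By (A2), $\|\mathbf B\|\le1-c$, and we may take $\kappa\le C$.

*Step 1: locality.* Let $\mathbf U=\operatorname{diag}(e^{\beta\operatorname{dist}(\cdot,l)})$. If the entries of a matrix $\mathbf M$ decay exponentially with distance, then for small $\beta$ the absolute row and column sums of $\mathbf U\mathbf M\mathbf U^{-1}-\mathbf M$ are $\mathcal O(\beta)$. So is its norm.

With $\mathbf M=\mathbf A^T\mathbf A$, this gives $\|\mathbf U(\mathbf A^T\mathbf A+\mu\mathbf I)^{-1}\mathbf U^{-1}\|\le2/\mu$ for every $l$. Hence the entries of this inverse decay exponentially, and so do those of $\mathbf Q$.

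With $\mathbf M=\mathbf B$, it gives $\|\mathbf U\mathbf B\mathbf U^{-1}\|\le q<1$ for some constant $\beta=\beta_0>0$. Coordinate projections commute with $\mathbf U$. Thus any product $\Pi$ of $r$ factors of the form $\mathbf P_J\mathbf B$ satisfies

$$|\Pi_{il}|\le q^re^{-\beta_0\operatorname{dist}(i,l)}. \tag{22}$$

The entries of $\mathbf f$ are Gaussian with bounded means and variances. With probability at least $1-1/(2n)$, we therefore have $\|\mathbf y\|^2\le Cn$ and $\|\mathbf f\|_\infty\le C\sqrt{\log n}$. We work on this event.

Taking $\mathbf x=0$ in the definition of $\mathcal G$ shows that (4) holds with $\Lambda=\lambda$ and a deterministic $N\le Cn$. By (22), $\|\mathbf f\|_\infty$ and all $\|\mathbf a^k\|_\infty$ are at most some $M=C\sqrt{\log n}\ge1$.

*Step 2: each entry switches $\mathcal O(\log^2n)$ times.* Fix $i_0$ and $0<\beta\le\beta_0/2$. Put $w_i=e^{-\beta\operatorname{dist}(i,i_0)}$, so that $\sum_iw_i\le C\beta^{-2}$. Let

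$$\Sigma=\sum_{k\ge1}\ \sum_{i\in J_k\triangle J_{k+1}}w_i,$$

which is finite by (7).

For $k\ge1$ we have $\Delta^k=\mathbf P_{J_k\cup J_{k+1}}\mathbf B\Delta^{k-1}+\mathbf r^k$. Here $r_i^k=z_i^{k-1}$ if $i$ enters the support, $r_i^k=-z_i^k$ if it leaves, and $r_i^k=0$ otherwise. In each case $|r_i^k|<\theta$. By (22),

$$\sum_{k\ge0}\sum_iw_i|\Delta_i^k|\le C(M\beta^{-2}+\Sigma). \tag{23}$$

With $\Omega=\operatorname{diag}(w_i)$ and $\tilde{\mathbf Q}=\Omega^{1/2}\mathbf Q\Omega^{1/2}\preceq\Omega$, define

$$\tilde{\mathcal F}(\mathbf a)=\frac12\mathbf a^T\tilde{\mathbf Q}\mathbf a-\mathbf f^T\Omega\mathbf a+\frac{\tau^2}2\sum_{i\in T}w_i1_{a_i\ne0}.$$

Then $|\tilde{\mathcal F}(\mathbf a^k)|\le CM^2\beta^{-2}$. The decay of $\mathbf Q$ gives $|((\tilde{\mathbf Q}-\Omega\mathbf Q)\mathbf a^k)_i|\le C\beta Mw_i$. Multiplying (6) by $w_i$ and summing over $i$, we obtain

$$\tilde{\mathcal F}(\mathbf a^{k+1})-\tilde{\mathcal F}(\mathbf a^k)\le-\frac d{2\mu}\sum_iw_i(\Delta_i^k)^2+C\beta M\sum_iw_i|\Delta_i^k|.$$

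Each switch with $k\ge1$ has $|\Delta_i^k|\ge\theta$. Summing over $k$ and using (23) gives

$$\Sigma\le CM^2\beta^{-2}+C\beta M\,\Sigma .$$

Choose $\beta=c/M$ so small that the last term is at most $\Sigma/2$. Then $\Sigma\le CM^4$. Since $w_{i_0}=1$, entry $i_0$ switches at most $C\log^2n$ times.

*Step 3: few entries have very small margins.* For any index set $J$, put

$$\mathbf H_J=\mathbf A^T\mathbf A+\mu\mathcal D^*(\mathbf I-\mathbf P_J)\mathcal D,\qquad \mathbf v^J=\mathcal D\mathbf H_J^{-1}\mathbf A^T\mathbf y .$$

Then $c\mathbf I\preceq\mathbf H_J\preceq C\mathbf I$. The minimizer of $\mathcal G$ on $\mathbb R^J$ is $\mathbf P_J\mathbf v^J$. Its image under (3) is $\bar{\mathbf z}^J=\mathbf P_J\mathbf v^J+\alpha(\mathbf I-\mathbf P_J)\mathbf v^J$. Define the margin

$$\epsilon(i,J)=\big||\bar z^J_i|-\theta\big|,$$

which depends on neither $T$ nor $\mathbf a^0$.

Fix $r$ pairs $(i_p,J^{(p)})$ with distinct indices $i_p$. Let $\mathbf d_i^T$ denote the rows of $\mathcal D$. Let $\mathbf Y$ have the rows $\mathbf d_{i_p}^T\mathbf H_{J^{(p)}}^{-1}$, and let $\mathcal D_I$ have the rows $\mathbf d_{i_p}^T$.

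By (A2), $\operatorname{tr}(\mathbf Y\mathcal D_I^T)\ge cr$. Since the indices are distinct, $\|\mathcal D_I\|\le1$. Hence the singular values of $\mathbf Y$ sum to at least $cr$, while their squares sum to at most $Cr$. By the Cauchy–Schwarz inequality, some number $r'\ge c'r$ of them are at least $c/2$.

Let $0<\varepsilon\le1$. If all $r$ margins are at most $\sigma_w\varepsilon$, then $\mathbf Y\mathbf A^T\mathbf y/\sigma_w$ lies in one of $2^r$ fixed balls of radius $\varepsilon\sqrt r/\alpha$. Project onto the $r'$ leading left singular vectors of $\mathbf Y$. By (A2), the projected Gaussian vector has density at most $C^{r'}$. Each projected ball has volume at most $(C\varepsilon)^{r'}$. Therefore

$$\mathbb P\big(\epsilon(i_p,J^{(p)})\le\sigma_w\varepsilon\ \text{ for all }p\le r\big)\le C^r\varepsilon^{c'r}. \tag{24}$$

By (7), all supports of one trajectory lie on a path that starts at $\emptyset$ and consists of at most $N'=m+N\le Cn$ single-index changes. There are at most $(m+1)^{N'}$ such paths. On each, there are at most $(m(N'+1))^r$ ways to select $r\le m$ pairs. The total number of selections is at most $e^{Cn\log n}$.

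Apply (24) with $\varepsilon=\exp(-C'n\log n/r)$ for a large constant $C'$, and recall that $\sigma_w\ge1/n$. With probability at least $1-1/(2n)$, every selection of $r$ pairs with distinct indices on such a path contains a pair with

$$\log\frac1{\epsilon(i,J)}\le\frac{Cn\log n}r. \tag{25}$$

*Step 4: summation.* Split $\{1,\dots,k_0-1\}$ into maximal intervals on which $J_k$ is constant. There are at most $N$ of them. Assign each interval $[k',k]$, with support $J$, to one index $i\in J_k\triangle J_{k+1}$.

If $k>k'$, then $\theta$ lies between $|z_i^{k-1}|$ and $|z_i^k|$. By (8), both numbers are within $C\sqrt n(1-c)^{k-1-k'}$ of $|\bar z_i^J|$. Hence every interval has length at most

$$C\big(\log n+\log_+(1/\epsilon(i,J))\big).$$

Let $b_i$ be the largest value of $\log_+(1/\epsilon(i,J))$ over the intervals assigned to $i$, and let $b_i=0$ if there are none. By (25), the $r$-th largest $b_i$ is at most $Cn\log n/r$. Thus $\sum_ib_i\le Cn\log^2n$. By Step 2, each index receives at most $C\log^2n$ intervals. Consequently,

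$$k_0\le1+CN\log n+C\log^2n\sum_ib_i\le Cn\log^4n. \qquad\square$$

### 4.3. Optimality of the exponent

Over the class (A1)–(A3), the power of $n$ cannot be lowered. Number the pixels along a path through the whole grid, and let $\mathbf M$ be the adjacency matrix of this path. Take $\mathcal D=\mathbf I$, $S=\emptyset$, $\mathbf a^0=0$ and $\mathbf Q=\frac12\mathbf I-\frac18\mathbf M$, and define $\mathbf A$ from $\mathbf Q$ as in (11). Then $\mathbf A^T\mathbf A=\mu\sum_{r\ge1}\mathbf Q^r$ satisfies (A1) and (A2).

Define $\mathbf f^\natural$ by $\alpha f^\natural_1=2\theta$ and $\alpha f^\natural_i=(1-\alpha/16)\theta$ for $i\ge2$. Put $\mathbf x^\natural=\mathbf Q^{-1}\mathbf f^\natural$ and $\sigma_w=1/n$. Then $\|\mathbf x^\natural\|_\infty\le4\|\mathbf f^\natural\|_\infty$, so (A3) holds with $R$ independent of $n$.

With probability tending to one, $\|\mathbf f-\mathbf f^\natural\|_\infty<\theta/16$. On this event the iterates are nondecreasing, since $\mathbf B$ and $\mathbf f$ have nonnegative entries. An entry $i\ge2$ becomes nonzero exactly one step after its predecessor, which contributes at least $\alpha\theta/8$ to $z_i$. Hence $J_k=\{1,\dots,k\}$ for $k\le n$, and $k_0=n$.

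## 5. Conclusions

The asymptotic convergence theorem for PAAHT can be replaced by finite-time bounds that require no margin. With nondecreasing proximal parameters and for most $\lambda$, the support is found within $\kappa N^2$ iterations up to a logarithmic factor, for any degradation operator, and convergence is linear afterwards. The order $\kappa N^2$ is attained by injective problems. For local, well-conditioned problems with Gaussian noise, the time is nearly linear in the number of pixels with high probability.

The constants have not been optimized, and two questions remain open. We do not know whether the factor $\log(\kappa N)$ in the general bound (5) is needed. Also, the example in Section 4.3 uses a vanishing noise level, so a fixed noise level might allow a bound that is sublinear in $n$.
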